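# Response-Weighted Subtraction: Certified Federated Unlearning from the Committed Trace when Retained Data Are Isotropic and Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

Subtracting a client's recorded updates is cheap to verify with homomorphic commitments. It need not unlearn, because the retained clients have already reacted to those updates. We show that, in a standard high-dimensional model, a subtraction with the right weights does unlearn. **Response-weighted subtraction (RWS)** adds a small Gaussian dither to FedAvg and reads the weights from the model's correlation with that dither. Deletion uses no Hessian and contacts no client, and the seed is verified by one aggregate commitment opening.

We assume that the retained data are rotation invariant in law outside a signal subspace, and that the input dimension $d$ is large relative to the number of rounds, the width and the signal dimension. The forgotten clients may be adaptive and malicious, provided their total input is small relative to the dither. Without smoothness or convexity, RWS reduces the model's correlation with any direction planted outside the signal subspace to order $d^{-1/2}$.

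If training is also Lipschitz in its inputs and the server holds retained statistics that correlate with the signal, a noisy release is $(\varepsilon,\delta)$-indistinguishable from retraining. This holds for an observer who knows the forgotten data but neither the orientation of the retained data nor the training transcript. With the other parameters fixed, a constant fraction of the client weight can be deleted at a noise norm independent of $d$. The weights are essentially unique. Against an observer who knows the retained data, no accurate server-only rule can in general delete more than an $O(d^{-1/2})$ fraction from this trace.

## 1 Introduction

A removal procedure for federated learning should produce a model that has forgotten, together with evidence that it was computed correctly. zkFU (Anonymous, 2027) supplies compact evidence. Its trace-consistent gradient subtraction (TCGS) is linear in the committed updates, so a verifier can aggregate the commitments and check one model-sized statement. The verified seed, however, is far from retraining. On Fashion-MNIST, its accuracy on the forgotten client differs from the retrained model's by 81 points. A useful model appears only after a recovery stage that has neither a certificate nor a forgetting guarantee. This raises the question of whether a verifiable subtraction can itself forget.

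The usual route to certified removal suggests that it cannot. That route approximates the retrained parameters and hides the remaining error with Gaussian noise. Noise of norm $\sigma$ in $d$ dimensions hides an error of only about $\sigma/\sqrt d$. The retained clients pass each forgotten update through their Hessians, and the result generally leaves the span of the forgotten updates. Reweighting those updates therefore leaves an error much larger than the noise can hide.

We show that the error does not have to be that small. When the retained data are isotropic, their reaction to an input has two parts. One is a linear combination of past inputs. The other points in random directions whose law does not depend on the input. Only the first part must be subtracted. Its coefficients can be measured by mixing a known dither into the input, since the retained clients see only the mixture. The second part stays in the model, and we prove that it is statistically hidden.

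Our contributions, under the isotropy and size conditions of Sections 4 and 6, are:

1. **A self-calibrating subtraction.** RWS removes planted directions with no assumption on the losses or the stability of training (Theorem 1). It retains the affine certificate of zkFU (Proposition 5).
2. **Predictions that match retraining.** For Lipschitz training, the mismatch on a fixed input $x$ outside the signal subspace scales with $\|x\|/\sqrt d$ (Theorem 2). A parameter-distance bound gives only $\|x\|$.
3. **Certified removal of a constant fraction.** With signal anchors and a randomized release, every test by an observer who does not know the retained orientation obeys an $(\varepsilon,\delta)$ bound (Theorem 3). Losses may be nonconvex, and clients may take many local steps.
4. **Converses.** Weights that differ appreciably from ours are detected, and the restriction on the observer cannot be removed (Theorem 6).

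## 2 Related Work

**Subtraction and certified removal.** Wu et al. (2022) subtract historical updates and then distill. FedRecovery (Zhang et al., 2023) removes weighted residuals and adds Gaussian noise. zkFU adds commitments and a parameter-distance bound, but no indistinguishability guarantee.

Certified methods typically combine a Newton step with noise (Guo et al., 2020). For convex losses and $M$ samples, this supports order $M/d^{1/4}$ deletions (Sekhari et al., 2021). The closest results in the regime $M\asymp d$ are by Zou et al. (2025) and Pandey et al. (2025). The latter allows $o(M^{1/4}/\mathrm{polylog}\,M)$ deletions and needs convexity and the Hessian. Recent work calibrates noise to instance-specific sensitivities (Benarroch et al., 2026; Heinzler et al., 2026).

These certificates hold against an observer who knows the retained data, and they do not require isotropy. We use the weaker observer of distributional privacy (Bhaskar et al., 2011; Bassily et al., 2013). In exchange, we handle a constant deleted fraction and nonconvex losses without Hessians or further client work. Exact removal is available for other learners, including sharded ensembles (Bourtoule et al., 2021) and ridge heads with stored second moments (Quan et al., 2026).

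**Response coefficients.** Our weights play the role of the Onsager coefficients of approximate message passing and dynamical mean-field theory (Bayati & Montanari, 2011; Celentano et al., 2021). Bellec & Tan (2024) and Han & Xu (2024) use such coefficients to debias gradient descent and estimate its test error. Their corrections are the closest precedent for RWS. They concern averaged or coordinatewise statistics under random designs, while we control all events on the released model under adversarial inputs.

Measuring a response with a random probe is the idea of Monte Carlo SURE (Ramani et al., 2008). Our proofs also use sequential conditioning of random matrices (Bolthausen, 2014; Rangan et al., 2019; Lu, 2021), Gaussian rotation (Pisier, 1986), and a second-order Stein estimate (cf. Bellec & Zhang, 2021). The tests in Theorem 6 are correlation attacks in the style of Dwork et al. (2015) and Pawelczyk et al. (2025).

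## 3 Preliminaries

**Notation.** A model is a matrix $\theta\in\mathbb R^{d\times m}$, with input dimension $d$ and width $m$. The norm $\|\cdot\|$ is Frobenius, and $\Pi_L$ is the orthogonal projection onto $L$. The span of matrices means the span of their columns. A matrix with $d$ rows is *standard* if its entries are independent $N(0,1/d)$. The letter $C$ denotes absolute constants.

**Dithered trace.** Training runs for $T$ rounds with fixed client weights $a_1,\dots,a_N$ summing to one:
$$\theta_t=\theta_{t-1}+\sum_i a_i\Delta_i^t+\sigma\xi_t .$$
Here $\sigma>0$, and the dither $\xi=[\xi_1,\dots,\xi_T]$ is standard with $n=Tm$ columns. For a request $\mathcal F$ of weight $a_{\mathcal F}<1$, define the retained update map and the forgotten input by
$$V_t(\theta)=\sum_{j\notin\mathcal F}\frac{a_j\Delta_j^t(\theta)}{1-a_{\mathcal F}},\qquad u_t=\sum_{i\in\mathcal F}a_i\Delta_i^t-a_{\mathcal F}V_t(\theta_{t-1}).$$
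Each $u_t$ is a linear combination of submitted updates with public coefficients. Put $u=[u_1,\dots,u_T]$ and $\zeta=\sigma\xi+u$.

For $z=[z_1,\dots,z_T]$, let $\Phi(z)$ be the endpoint of the recursion $\vartheta_t=\vartheta_{t-1}+V_t(\vartheta_{t-1})+z_t$ started at $\theta_0$. The trained and retrained models are
$$\theta_T=\Phi(\zeta),\qquad \theta^*=\Phi(\sigma\xi).$$
Without dither, the TCGS seed is $\theta_T-\sum_tu_t$.

## 4 Problem Formulation

The *retained system* is the random tuple $\omega=(\theta_0,V_1,\dots,V_T,P)$, independent of $\xi$. It accounts for the retained data and local randomness. The matrix $P\in\mathbb R^{d\times q}$ holds *anchors*, which are statistics of the retained clients alone, such as class means. Anchors are used only in Section 6.2.

Fix a subspace $S$ of dimension $r$, which the server need not know. Let $\mathbb O_S$ be the group of orthogonal maps that fix $S$ pointwise. It acts by
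$$O\omega=\big(O\theta_0,\ (OV_t(O^\top\cdot))_t,\ OP\big).$$
A random object is *isotropic* if its law is invariant under $\mathbb O_S$.

**Assumption 1 (Isotropy).** *The retained system is isotropic.*

For example, let the labels and the feature components in $S$ be arbitrary and client dependent. Let the remaining feature components be independent white Gaussian noise. Local SGD on any loss $\ell(\theta^\top x,y)$ then satisfies the assumption, with zero or Gaussian initialization and class-mean anchors. This covers Gaussian mixtures with label skew and multi-index models.

**Forgotten clients.** The set $\mathcal F$ is fixed independently of $\omega$ and $\xi$, and the server learns it only at deletion. Each $u_t$ may be any measurable function of $\xi$, $\theta_0$ and the retained aggregates $V_1(\theta_0),\dots,V_t(\theta_{t-1})$. The forgotten data and coins are fixed as part of this function. We require
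$$\|u\|\le\rho\quad\text{almost surely}$$
for some $\rho>0$. If all submitted updates have norm at most $G$, one may take $\rho=2a_{\mathcal F}G\sqrt T$.

**Forgetting guarantee.** Random models $X$ and $Y$ are *$(\varepsilon,\delta)$-indistinguishable* if $\Pr(X\in\mathcal E)\le e^\varepsilon\Pr(Y\in\mathcal E)+\delta$ for every measurable $\mathcal E$, and likewise with $X$ and $Y$ exchanged. Probabilities are over $\omega$, the dither and the release noise.

The observer thus sees all released weights and may know $S$, the forgotten data and the forgotten strategy. It may even know $\omega$ up to a rotation in $\mathbb O_S$, because the uniform law on one orbit is isotropic. It does not see that rotation, the dither or the original training states.

Throughout, $0<\delta\le1/4$ and
$$J=Tm+r+q+\log(1/\delta),\qquad \gamma=\sqrt{J/d}.$$
We write $X\lesssim Y$ for $X\le J^CY$. The hidden factor does not involve $d$, $N$ or the number of local steps.

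## 5 RWS Protocol

During training, clients commit to each column of their updates. The server adds the dither and keeps the per-round openings. Clients also upload, once, the additive statistics from which anchors are formed.

On a request, the server computes the seed $\hat\theta$ of Stage 1 and proves its relation to the trace to an auditor. It then deploys the randomized model $\theta_{\rm out}$ of Stage 2. No client takes part in deletion. The auditor sees $\theta_T$ and $\xi$, so the forgetting guarantee does not apply to the auditor's view.

## 6 RWS Seed and Randomized Release

### 6.1 Stage 1: Response-Weighted Subtraction

Unit weights already fail for mean estimation. With updates $\Delta_i(\theta)=\eta(\mu_i-\theta)$ and $0<\eta<1$, the input $u_t$ is constant and
$$\theta_T-\theta^*=\sum_t(1-\eta)^{T-t}u_t .$$
TCGS subtracts $\sum_tu_t$, which for large $T$ is too large by a factor of about $\eta T$. This is consistent with the linear growth in $T$ measured by zkFU. For general losses the correct weights are unknown, and RWS estimates them from the dither:
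$$B=(\xi^\top\zeta)^{-1}\xi^\top\theta_T\in\mathbb R^{n\times m},\qquad \hat\theta=\theta_T-uB. \tag{1}$$
We set $B=0$ if the inverse does not exist. Equation (1) is an instrumental-variable regression of the final model on the total input $\zeta$, with $\xi$ as the instrument.

**Theorem 1 (Removal without stability).** *Suppose Assumption 1 holds, $\rho\le\sigma/4$ and $d\ge CJ$. On an enlarged probability space there is a standard matrix $Z$ with $(2T+1)m$ columns such that, for each fixed unit vector $v\perp S$, the following hold with probability at least $1-\delta$:*

1. *$\hat\theta$ is within $C\gamma(\rho/\sigma)\|\theta_T\|$ of a matrix whose columns lie in $S+\operatorname{span}Z$.*
2. *$\|v^\top\hat\theta\|\le C\gamma\|\theta_T\|$.*

The law of $Z$ is the same for every forgotten dataset and strategy. The vector $v$ can be a trigger that the forgotten clients tried to plant. The maps $V_t$ need not even be continuous, and no factor exponential in $T$ appears. Comparing with retraining requires a stability condition.

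**Assumption 2 (Bounded amplification).** *Almost surely, $\Phi$ is $\Lambda$-Lipschitz and satisfies $\|\Phi\|\le R$ on the ball $\mathcal B=\{z:\|z\|\le3\sigma\sqrt n\}$.*

Since $z_T$ enters additively, $\Lambda\ge1$ and $R\ge\sigma$. If each $V_t$ is $L_\Delta$-Lipschitz, as zkFU assumes, one may take $\Lambda=\sqrt T e^{L_\Delta T}$. For non-expansive rounds, one may take $\Lambda=\sqrt T$.

**Theorem 2 (Prediction mismatch).** *Suppose Assumptions 1 and 2 hold, $\rho\le\sigma/8$ and $d\ge CJ$. For each fixed $x\in\mathbb R^d$, with probability at least $1-\delta$,*
$$\|x^\top(\hat\theta-\theta^*)\|\lesssim\rho\Big(\Lambda+\frac R\sigma\Big)\Big(\|\Pi_Sx\|+\frac{\|x\|}{\sqrt d}\Big).$$

In particular, $x$ may be a forgotten sample. With unit-variance features, $\|x\|\approx\sqrt d$, so the bound does not grow with $d$. Both theorems are proved in Appendix B.

### 6.2 Stage 2: Randomized Release

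The seed can still reveal the forgotten clients through its signal component and through the Gram matrix of its columns. Stage 2 randomizes both.

**Assumption 3 (Anchors).** *Almost surely, $\|P\|_{\rm op}\le1$ and $\|P^\top v\|\ge s\|v\|$ for all $v\in S$, where $0<s\le1$.*

Anchors need only correlate with the signal. They need not estimate it accurately, and none are needed when $r=0$.

Draw three matrices, independently of each other and of training:

- $\Gamma\in\mathbb R^{q\times m}$ has independent $N(0,1)$ entries.
- $\Xi\in\mathbb R^{d\times m}$ is standard.
- $\Omega\in\mathbb R^{m\times m}$ is symmetric. Its entries on and above the diagonal are independent, with density proportional to $e^{-1/(1-x^2)}$ on $(-1,1)$.

Set $\Sigma=I+\Omega/(2m)$, so that $\frac12I\preceq\Sigma\preceq\frac32I$. The release is
$$\theta_{\rm out}=\hat\theta+\nu,\qquad \nu=\sigma\big(P\Gamma+\Xi\Sigma^{1/2}\big). \tag{2}$$
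Retraining followed by an empty request releases $\theta^*+\nu$.

**Theorem 3 (Certified removal).** *There is an absolute constant $C$ such that, under Assumptions 1–3, if*
$$\varepsilon:=J^C\,\frac R{\sigma^2}\Big(\frac{\Lambda\rho}{s}+\frac R{\sqrt d}\Big)\le1,$$
*then $\theta_{\rm out}$ and $\theta^*+\nu$ are $(\varepsilon,\delta)$-indistinguishable. Moreover, with probability at least $1-\delta$,*
$$\|\theta_{\rm out}-\Phi(0)\|\lesssim\Lambda\sigma,$$
*where $\Phi(0)$ is ordinary FedAvg retraining without dither.*

At the same noise norm, the usual sensitivity argument gives $\varepsilon$ proportional to $\sqrt d\,\Lambda\rho/\sigma$. In Theorem 3, increasing $d$ only improves the bound.

The proof couples $\hat\theta$ to a retrained model so that their difference lies almost entirely in a low-dimensional isotropic subspace. It then shows that a small move within such a subspace is hidden, even when the move is chosen after seeing the subspace (Appendix C).

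**Corollary 4 (Gaussian mixtures).** *Consider the following setting.*

- *Retained samples are $x=\mu_y+N(0,I_d)$, with independent noise and arbitrary fixed labels in $\{1,\dots,m\}$. The unknown matrix $[\mu_1,\dots,\mu_m]$ has singular values in $[1/2,1]$.*
- *Each retained client and each class has at least $\alpha d$ retained samples, and $N\le d$.*
- *Training starts at $\theta_0=0$. In each round, retained clients take $E$ full-batch steps of size $\eta$ on a possibly nonconvex loss $\ell(\theta^\top x,y)$. Its gradient in the first argument is bounded by $1$ and is $1$-Lipschitz.*
- *Forgotten updates are arbitrary as in Section 4, with norm at most $G$. The anchors are the rescaled retained class means.*

*For fixed $m,T,E,\eta,\alpha,G,\sigma,\varepsilon,\delta$, there are $a_0>0$ and $d_0$ such that, for all $d\ge d_0$, each request with $a_{\mathcal F}\le a_0$ has a release that is $(\varepsilon,\delta)$-indistinguishable from $\theta^*+\nu$.*

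## 7 Certificate and Limits

The weights in (1) appear to depend on the hidden updates. The auditor can nevertheless recover them from the claimed seed.

**Proposition 5 (Affine certificate).** *Suppose the smallest singular value of $\sigma\xi$ exceeds $\|u\|_{\rm op}$, and put $B(\theta)=(\sigma\xi^\top\xi)^{-1}\xi^\top\theta$. Then $\hat\theta$ is the unique solution of*
$$uB(\theta)=\theta_T-\theta. \tag{3}$$

*Proof.* The matrix $\xi^\top\zeta=\sigma\xi^\top\xi\,\big(I+(\sigma\xi^\top\xi)^{-1}\xi^\top u\big)$ is invertible. Multiplying (3) by $\xi^\top$ gives $\xi^\top\zeta B(\theta)=\xi^\top\theta_T$, so $B(\theta)=B$ and $\theta=\hat\theta$. Conversely, (1) gives $\xi^\top\hat\theta=\sigma\xi^\top\xi B$, so $\hat\theta$ satisfies (3). ∎

The hypothesis holds with probability at least $1-\delta$ under the conditions of Theorem 1. The auditor computes $B(\theta)$, combines the commitments into a commitment to $uB(\theta)$, and checks that it opens to $\theta_T-\theta$. After this aggregation the statement has size $O(dm)$, as in zkFU. This describes exact arithmetic and covers the seed. Correct sampling of $\nu$ must be trusted or proved separately.

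**Theorem 6 (Converses).**

*(a) The weights are forced. Under the conditions of Theorem 1, let $u=(\rho/\sqrt n)v$ for a fixed matrix $v$ with $n$ orthonormal columns in $S^\perp$. With probability at least $1-\delta$, every $B'\in\mathbb R^{n\times m}$ satisfies*
$$\|v^\top(\theta_T-uB')\|\ge\frac{\rho}{\sqrt n}\|B'-B\|-C\gamma\sqrt n\,\|\theta_T\|,$$
*while $\|v^\top\theta^*\|\le C\gamma\sqrt n\,\|\theta^*\|$.*

*(b) The retained system must be hidden. Let $d$ be even, $\sigma\le1/10$ and $C/\sqrt d\le a_{\mathcal F}\le1/10$. There is a retained system with strongly convex quadratic losses that satisfies Assumptions 1–3 with $T=2$, $m=1$, $r=q=0$ and $\Lambda=R=2$, and has the following property.*

*Let the forgotten clients submit the retained average plus an independent uniform unit vector $v$, the same in both rounds. Let $y$ be any randomized function of the trace and dither with $\Pr(\|y-\theta^*\|\le1/20)\ge0.9$. Then a test that knows $(\omega,v)$ accepts $y$ with probability at least $0.8$. If $(y',\omega)$ is independent of $v$, the test accepts $y'$ with probability at most $400/(a_{\mathcal F}^2d)$.*

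Part (a) applies both to doing nothing ($B'=0$) and to unit weights. Part (b) covers nonlinear server rules as well as subtractions. Together with Theorem 3, it shows that on one family of problems the deletable fraction is constant when the retained system is hidden and $O(d^{-1/2})$ when it is known. Appendix D proves Corollary 4 and Theorem 6.

## 8 Conclusion

For isotropic retained data hidden from the observer, a verifiable subtraction followed by noise of dimension-independent norm achieves certified removal, given bounded amplification and signal anchors. The weights measure the retained clients' response and can be read from a training dither.

The guarantee concerns one release and requires $d$ to be large relative to $Tm+r+q$. We have not optimized the power of $J$ or run experiments. RWS needs per-round openings, so the running-sum storage of zkFU does not apply. A known, common noise covariance can be whitened away, but general anisotropic data are outside our results.

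## A Probabilistic Tools

"With high probability" (w.h.p.) means outside an event of probability $C\delta$. Replacing $\delta$ by $\delta/C$ at the end changes $J$ by at most a constant factor. We write $\|\cdot\|_{\psi_1}$ for the subexponential norm, so $|X|\le CJ\|X\|_{\psi_1}$ w.h.p.

### A.1 Standard Facts

Let $d\ge CJ$. The first four facts are standard concentration bounds (Vershynin, 2018, Chapters 4–6). The last is chaining (van der Vaart & Wellner, 1996, Corollary 2.2.5).

- **(F1)** If $Z$ is standard with $O(J)$ columns and independent of $X$, then $\|Z^\top X\|\le C\gamma\|X\|$ w.h.p.
- **(F2)** If $Z$ is as above and $U$ is independent of it with $O(J)$ orthonormal columns, then $\|[U,Z]^\top[U,Z]-I\|_{\rm op}\le C\gamma\le1/10$ w.h.p.
- **(F3)** If $H\supseteq S$ is an isotropic subspace of dimension $O(J)$ and $x$ is fixed, then $\|\Pi_Hx\|\le\|\Pi_Sx\|+C\gamma\|x\|$ w.h.p.
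- **(F4)** If $x\sim N(0,I/d)$ in any dimension, then $\|\langle x,Mx\rangle-d^{-1}\operatorname{tr}M\|_{\psi_1}\le C\|M\|/d$.
- **(F5)** Let $X$ be a continuous process on a ball of radius $\beta$ in $\mathbb R^k$, with $\|X(a)-X(b)\|_{\psi_1}\le L\|a-b\|$. Then $\big\|\sup_{a,b}|X(a)-X(b)|\big\|_{\psi_1}\le CkL\beta$.

### A.2 Adaptive Queries to the Retained System

**Lemma 7.** *Under Assumption 1, consider a procedure whose own randomness is independent of $\omega$. It adaptively requests $\theta_0$, $P$ or values $V_t(X)$. On an enlarged probability space, each answer can be paired with a matrix $g$ of the same shape such that:*

1. *$g$ is standard and independent of the procedure's randomness, the earlier answers and the earlier matrices $g$, taken jointly.*
2. *The answer lies in the span of $S$, the query points so far, the earlier answers and $g$.*

*Proof.* Represent $\omega$ as $O\omega^\circ$, where $\omega^\circ$ is a copy of $\omega$ and $O$ is an independent Haar element of $\mathbb O_S$. Condition on $\omega^\circ$. Since $V_t(X)=OV_t^\circ(O^\top X)$, every request can be served by single-vector queries $x\mapsto O^\top x$ and $y\mapsto Oy$.

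Let $L$ be the span of $S$, the vectors $x$ queried and the vectors $Oy$ returned so far. The past determines $O$ on $O^\top L$. By invariance of Haar measure and induction, the restriction of $O$ to $(O^\top L)^\perp$ is conditionally a uniform isometry onto $L^\perp$.

At a query $y$, draw a fresh standard vector $\tilde g$. If $y\in O^\top L$, put $g=\tilde g$. Otherwise, let $w$ be the image under $O$ of the normalized component of $y$ orthogonal to $O^\top L$, and put
$$g=\Pi_L\tilde g+\|\Pi_{L^\perp}\tilde g\|\,w .$$
Given the past, $w$ is uniform on the unit sphere of $L^\perp$, so $g$ is standard. Also $Oy\in L+\mathbb Rg$ almost surely. Adding $\tilde g$ to the past reveals nothing further about $O$. Apply this construction column by column. ∎

### A.3 A Gaussian Divergence Bound

The next lemma follows from the change of variables of Ramer (1974).

**Lemma 8.** *Let $x\sim N(0,I/d)$ in $\mathbb R^k$. Let $f:\mathbb R^k\to\mathbb R^k$ be Lipschitz, with $\|f\|\le a$ and Jacobian satisfying $\|Df\|\le b$ almost everywhere. Then*
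$$\big\|\langle x,f(x)\rangle-d^{-1}\operatorname{tr}Df(x)\big\|_{\psi_1}\le C\big(a/\sqrt d+b/d\big).$$

*Proof.* By rescaling, take $d=1$, and call the variable $X$. For $|\lambda|\le1/(2a+2b)$, the map $x\mapsto x+\lambda f(x)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives
$$\mathbb E\Big[\det(I+\lambda Df)\,e^{-\lambda\langle x,f\rangle-\lambda^2\|f\|^2/2}\Big]=1.$$
For $\|A\|\le1/2$, the power series of the logarithm gives $\log\det(I+A)\ge\operatorname{tr}A-\|A\|^2$. Hence $\mathbb Ee^{-\lambda X}\le e^{\lambda^2(a^2/2+b^2)}\le e^{1/4}$ for both signs of $\lambda$. ∎

## B Analysis of the Seed

### B.1 Proof of Theorem 1

Apply Lemma 7 to the training run, with $\xi$ as the procedure's randomness. Collect the resulting $(T+1)m$ Gaussian columns in $g$. Then $Z=[g,\xi]$ is standard. By induction on $t$, every $\theta_t$ lies in $S+\operatorname{span}(g,\zeta)$. With $U$ an orthonormal basis of $S$ and $W=[U,g]$, we can therefore write
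$$\theta_T=WA+\zeta B^\circ .$$

Work on the event (F2) for $[W,\xi]$. Since $\|u\|\le\sigma/4$, both $[W,\zeta/\sigma]$ and $\xi^\top\zeta/\sigma$ have smallest singular value at least $1/2$. Thus $\|A\|$ and $\sigma\|B^\circ\|$ are at most $2\|\theta_T\|$. By (1),
$$B-B^\circ=(\xi^\top\zeta)^{-1}\xi^\top WA,\qquad\text{so}\qquad \|B-B^\circ\|\le C\gamma\|\theta_T\|/\sigma .$$
The identity
$$\hat\theta=WA+\sigma\xi B^\circ-u(B-B^\circ)$$
proves the first claim. The second follows because $v^\top U=0$ and $\|v^\top Z\|\le C\gamma$ w.h.p. by (F1). ∎

### B.2 Coupling with Retraining

**Proposition 9.** *Under the conditions of Theorem 2, one can construct a model $\theta'$ and a subspace $H\supseteq S$ of dimension $O(J)$, jointly with the training run, such that:*

1. *$(\theta',P)$ has the law of $(\theta^*,P)$, and $H$ contains the columns of $\theta'$ and $P$.*
2. *Both $(\theta',P,H)$ and $(\theta',\theta^*)$ are isotropic.*
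3. *W.h.p., $\hat\theta=\theta'+D+e$, where $D$ has columns in $H$ and*
$$\|D\|+\|\theta'-\theta^*\|\lesssim\Lambda\rho,\qquad \|e\|\lesssim\tau:=\frac{\rho(\Lambda+R/\sigma)}{\sqrt d}.$$

*Proof.* **Step 1: rotate the dither.** Let $\xi',\xi''$ be independent standard $d\times n$ matrices, independent of $\omega$. Define
$$\xi(\alpha)=\cos\alpha\,\xi'+\sin\alpha\,\xi'',\qquad \dot\xi(\alpha)=-\sin\alpha\,\xi'+\cos\alpha\,\xi''.$$
For each $\alpha$, these two matrices are independent and standard. Choose $\kappa\in(0,\pi/6]$ with $\sigma\sin\kappa=4\rho$, so that $\kappa\le8\rho/\sigma$.

Use $\xi=\xi(\kappa)$ in the real run, write $\dot\xi=\dot\xi(\kappa)$, and put $\theta'=\Phi(\sigma\xi')$. Then $(u,\theta_T,\theta^*)$ is independent of $\dot\xi$, and
$$\xi''=\sin\kappa\,\xi+\cos\kappa\,\dot\xi. \tag{4}$$
W.h.p., the points $\sigma\xi$, $\sigma\xi'$ and $\zeta$ lie in $\mathcal B$, and $\sigma\|\xi-\xi'\|\lesssim\rho$. Assumption 2 then gives
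$$\|\theta_T-\theta^*\|\le\Lambda\rho,\qquad\|\theta^*-\theta'\|\lesssim\Lambda\rho. \tag{5}$$

**Step 2: reveal retraining first.** Apply Lemma 7 to a procedure with two phases. The first requests $\theta_0$ and $P$ and runs retraining with dither $\xi'$. The second performs the real run.

Let $H_0$ be the span of $S$, $\xi'$ and the first-phase answers. It contains all first-phase query points. Let $g$ collect the $n$ Gaussian columns from the second phase, and set
$$H=H_0+\operatorname{span}(g,\xi'').$$
The triple $(\theta',P,H_0)$ is an equivariant function of $(\omega,\xi')$, so it is isotropic. The matrix $[g,\xi'']$ is standard and independent of this triple. The pair $(\theta',\theta^*)$ is an equivariant function of $(\omega,\xi',\xi'')$. Claims 1 and 2 follow.

Let $W=[U_0,g]$, where $U_0$ is an orthonormal basis of $H_0$. Put $\zeta''=4\rho\xi''+u$, so that $\zeta=\sigma\cos\kappa\,\xi'+\zeta''$. Lemma 7 and induction give
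$$\theta_T-\theta'=WA+\zeta''B^\circ \tag{6}$$
for some $A$ and $B^\circ$. By (F2), $[W,\zeta''/(4\rho)]$ has smallest singular value at least $1/2$ w.h.p. With (5), this yields $\|A\|\lesssim\Lambda\rho$ and $\|B^\circ\|\lesssim\Lambda$. Set
$$D=WA+4\rho\xi''B^\circ,\qquad e=u(B^\circ-B).$$
Then $\hat\theta=\theta'+D+e$, and $D$ has the required properties.

**Step 3: identify the coefficients.** Write $X\approx Y$ if $\|X-Y\|\lesssim\tau$ w.h.p. We compute $M=\xi''^\top(\theta_T-\theta')$ in two ways.

By (F2), $\xi''^\top WA\approx0$ and $\|\xi''^\top\xi''-\xi^\top\xi\|_{\rm op}\le C\gamma$. By (4) and (F1), $\|\xi''^\top u-\sin\kappa\,\xi^\top u\|\le C\gamma\rho$. Substituting into (6) and using $4\rho=\sigma\sin\kappa$ gives
$$M\approx\sin\kappa\;\xi^\top\zeta B^\circ. \tag{7}$$

On the other hand, (4) gives
$$M-\sin\kappa\,\xi^\top\theta_T=\cos\kappa\,\dot\xi^\top(\theta_T-\theta^*)-(1-\cos\kappa)\,\dot\xi^\top\theta^*+\big(\dot\xi^\top\theta^*-\xi''^\top\theta'\big). \tag{8}$$
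The first two terms on the right are $\approx0$, by (F1), (5) and $\|\theta^*\|\le R$.

For the third term, condition on $\omega$. Let $\bar\Phi$ be $\Phi$ composed with the projection onto $\mathcal B$. W.h.p. the term equals $Y(\kappa)-Y(0)$, where
$$Y(\alpha)=\dot\xi(\alpha)^\top\bar\Phi(\sigma\xi(\alpha)).$$
Fix an entry $(a,b)$. Let $f(x)\in\mathbb R^{d\times n}$ have column $b$ of $\bar\Phi(\sigma x)$ as its column $a$, and zeros elsewhere. Then $\|f\|\le R$. The Jacobian $Df$ has rank at most $d$ and operator norm at most $\sigma\Lambda$, so $\|Df\|\le\sigma\Lambda\sqrt d$.

The function $Y_{ab}$ is absolutely continuous. By Rademacher's theorem and Fubini, almost surely and for almost every $\alpha$,
$$Y_{ab}'=\Big(\langle\dot\xi,Df(\xi)\dot\xi\rangle-\tfrac1d\operatorname{tr}Df(\xi)\Big)-\Big(\langle\xi,f(\xi)\rangle-\tfrac1d\operatorname{tr}Df(\xi)\Big),$$
with $\xi$ and $\dot\xi$ evaluated at $\alpha$. Fact (F4) bounds the first bracket, and Lemma 8 bounds the second. Integrating over $\alpha$,
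$$\|Y_{ab}(\kappa)-Y_{ab}(0)\|_{\psi_1}\le C\kappa(R+\sigma\Lambda)/\sqrt d\le C\tau .$$

Thus (8) gives $M\approx\sin\kappa\,\xi^\top\theta_T=\sin\kappa\,\xi^\top\zeta B$. Comparing with (7),
$$\sin\kappa\;\xi^\top\zeta\,(B-B^\circ)\approx0 .$$
The smallest singular value of $\sin\kappa\,\xi^\top\zeta$ is at least $(\sigma\sin\kappa)/2=2\rho$ w.h.p. Therefore $\|e\|\le\rho\|B-B^\circ\|\lesssim\tau$. ∎

### B.3 Proof of Theorem 2

Write $\hat\theta-\theta^*=D+(\theta'-\theta^*)+e$. Apply (F3) to $H$ for the first term, and to $S+\operatorname{span}(\theta'-\theta^*)$ for the second. Bound the third by $\|x^\top e\|\le\|x\|\|e\|$. The norm bounds of Proposition 9 complete the proof. ∎

## C Proof of Certified Removal

Fix a measurable set $\mathcal E\subseteq\mathbb R^{d\times m}$, and define
$$h(\theta)=\Pr\big(\theta+\sigma\Xi\Sigma^{1/2}\in\mathcal E\big),\qquad \varphi=\log(h+\delta).$$
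Let $\nabla_b$ be the gradient in column $b$, and let $\nabla^2_{ab}$ be the corresponding $d\times d$ Hessian block.

### C.1 Regularity of a Smoothed Test

**Lemma 10.** *Uniformly in $\theta$, $a$, $b$ and $\mathcal E$,*
$$\|\nabla\varphi\|\lesssim\frac{\sqrt d}{\sigma},\qquad\|\nabla^2\varphi\|\lesssim\frac d{\sigma^2},\qquad|\operatorname{tr}\nabla^2_{ab}\varphi|\lesssim\frac d{\sigma^2}.$$

The third bound is a factor $\sqrt d$ stronger than the second implies. It is the reason for randomizing $\Sigma$.

*Proof.* Rescale so that $\sigma^2=d$. Then $\Xi_0=\sigma\Xi$ has $N(0,1)$ entries. We express each derivative of $h$ as $\mathbb E[\mathbf 1_{\mathcal E}X]$, where the indicator is evaluated at the noisy model.

For a derivative in a unit direction $K$, differentiating the Gaussian density gives $X=\langle K\Sigma^{-1/2},\Xi_0\rangle$. Given $\Sigma$, this is Gaussian with variance at most $2$.

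For the Hessian paired with an operator of unit Frobenius norm, $X=\langle\Xi_0,M\Xi_0\rangle-\operatorname{tr}M$. Here $M$ depends only on $\Sigma$ and that operator, and $\|M\|\le2$. By (F4), $\|X\|_{\psi_1}\le C$.

For the trace, let $h_\Sigma$ be $h$ conditioned on $\Sigma$. The heat equation gives
$$\operatorname{tr}\nabla^2_{ab}h_\Sigma=2m\,c_{ab}\,\frac{\partial h_\Sigma}{\partial\Omega_{ab}},$$
where $c_{aa}=2$ and $c_{ab}=1$ for $a\ne b$. Integration by parts in $\Omega_{ab}$ gives $X=4mc_{ab}\Omega_{ab}/(1-\Omega_{ab}^2)^2$. The chosen density satisfies $\mathbb Ee^{1/(1-\Omega_{ab}^2)}\le C$.

In all three cases, $\mathbb E\exp\sqrt{|X|/L}\le C$ with $L=Cm$. Splitting the expectation at $|X|=4LJ^2$ gives
$$|\mathbb E[\mathbf 1_{\mathcal E}X]|\le4LJ^2h+CLe^{-J}\lesssim h+\delta .$$
Finally, $\nabla\varphi=\nabla h/(h+\delta)$ and $\nabla^2\varphi=\nabla^2h/(h+\delta)-\nabla\varphi\otimes\nabla\varphi$. The last term has Frobenius norm and block traces bounded by $\|\nabla\varphi\|^2$. ∎

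### C.2 Adaptive Moves in an Isotropic Subspace

**Lemma 11.** *Let $(Y,H)$ be isotropic, where $H\supseteq S$ has dimension $O(J)$ and contains the columns of $Y$. Let $d\ge CJ$ and $R'\ge\max(\sigma,\beta)$. W.h.p., if $\|Y\|\le R'$, then*
$$|\varphi(Y+D)-\varphi(Y)|\lesssim\frac{R'}{\sigma^2}\Big(\beta+\frac{R'}{\sqrt d}\Big)$$
*simultaneously for all $D$ with columns in $H\cap S^\perp$ and $\|D\|\le\beta$.*

*Proof.* Apply an independent Haar element of $\mathbb O_S$ to the pair, which preserves its law. Condition on the unrotated pair, and suppose $\|Y\|\le R'$. Let $k=\dim(H\cap S^\perp)$, which we may assume is positive.

The rotated model is $Y_S+QK_0$. Here $Y_S=\Pi_SY$ and $K_0\in\mathbb R^{k\times m}$ are fixed, $\|K_0\|\le R'$, and $Q$ is a uniform orthonormal $k$-frame in $S^\perp$. The allowed moves are $QK_1$ with $\|K_1\|\le\beta$.

Represent $Q=Z(Z^\top Z)^{-1/2}$, where $Z$ has independent $N(0,\Pi_{S^\perp}/d)$ columns. W.h.p., $\|(Z^\top Z)^{-1/2}-I\|_{\rm op}\le C\gamma\le1$. Every point under consideration then has the form $Y_S+ZK$ with
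$$\|K-K_0\|\le\beta':=2\beta+C\gamma R'\le3R'.$$
It suffices to bound the oscillation of $X(K)=\varphi(Y_S+ZK)$ on this deterministic ball.

For fixed $K$, we have $\partial X/\partial K_{jb}=\langle Z,f(Z)\rangle$, where $f(Z)$ has $\Pi_{S^\perp}\nabla_b\varphi(Y_S+ZK)$ in column $j$ and zeros elsewhere. Regard $f$ as a vector field on $(S^\perp)^k$. Lemma 10 gives
$$\|f\|\lesssim\frac{\sqrt d}{\sigma},\qquad\|Df\|\lesssim\frac{R'd}{\sigma^2},\qquad|\operatorname{tr}Df|=\Big|\sum_aK_{ja}\operatorname{tr}\big(\Pi_{S^\perp}\nabla^2_{ba}\varphi\big)\Big|\lesssim\frac{R'd}{\sigma^2}.$$
The last bound also uses $|\operatorname{tr}(\Pi_S\nabla^2_{ba}\varphi)|\le\sqrt r\,\|\nabla^2\varphi\|$.

Lemma 8 now yields $\|\partial X/\partial K_{jb}\|_{\psi_1}\lesssim R'/\sigma^2$. Integrating along segments gives
$$\|X(K)-X(K')\|_{\psi_1}\lesssim\frac{R'}{\sigma^2}\|K-K'\|.$$
By (F5), the oscillation is $\lesssim\beta'R'/\sigma^2$ w.h.p. ∎

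### C.3 Proof of Theorem 3

Recall that $R\ge\sigma$ and $\Lambda\ge1\ge s$. The hypothesis $\varepsilon\le1$ therefore gives
$$\Lambda\rho/s\le J^{-C}\sigma,\qquad \sqrt d\ge J^CR/\sigma .$$
In particular, Proposition 9 applies. The matrices $\Gamma,\Xi,\Omega$ are independent of its construction.

On the good event of that proposition, Assumption 3 provides $\Gamma_0$ with $\Pi_SP\Gamma_0=\Pi_SD$ and $\|\Gamma_0\|\le\|D\|/s$. Put $D'=D-P\Gamma_0$, whose columns lie in $H\cap S^\perp$. Then
$$\hat\theta=\theta'+P\Gamma_0+D'+e,\qquad\|\Gamma_0\|,\|D'\|\le\beta,$$
for a deterministic $\beta\lesssim\Lambda\rho/s$ with $\beta\le\sigma$. Off the good event, set $\Gamma_0=D'=e=0$.

Let $Y=\theta'+\sigma P\Gamma$, and define
$$p_1=\mathbb E\,h(Y+P\Gamma_0+D'+e),\qquad p_2=\mathbb E\,h(Y+D'+e),\qquad p_3=\mathbb E\,h(Y).$$
Then $|p_1-\Pr(\theta_{\rm out}\in\mathcal E)|\le C\delta$ and $p_3=\Pr(\theta^*+\nu\in\mathcal E)$.

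**Comparing $p_1$ and $p_2$.** Condition on everything except $\Gamma$. The two quantities differ by shifting $\Gamma$ by $\Gamma_0/\sigma$, which has norm $\mu\le\beta/\sigma\le1$. In either direction, the Gaussian log-likelihood ratio is at most $\mu^2/2+\mu\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$. Hence
$$p_1\le e^{\varepsilon_1}p_2+\delta,\qquad p_2\le e^{\varepsilon_1}p_1+\delta,\qquad \varepsilon_1\lesssim\beta/\sigma .$$

**Comparing $p_2$ and $p_3$.** The pair $(Y,H)$ is isotropic, and $\|Y\|\lesssim R$ w.h.p. Apply Lemma 11 to $D'$ and the gradient bound of Lemma 10 to $e$. W.h.p.,
$$|\varphi(Y+D'+e)-\varphi(Y)|\le\varepsilon_2,\qquad \varepsilon_2\lesssim\frac R{\sigma^2}\Big(\beta+\frac R{\sqrt d}\Big)+\frac\rho\sigma\Big(\Lambda+\frac R\sigma\Big).$$
Lemma 11 is uniform in the move, so the dependence of $D'$ on $(Y,H)$ causes no difficulty. Exponentiating and taking expectations gives $p_2\le e^{\varepsilon_2}(p_3+\delta)+C\delta$, and the same with $p_2$ and $p_3$ exchanged.

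If the constant in the theorem is large enough, then $\varepsilon_1+\varepsilon_2\le\varepsilon\le1$. Combining the two comparisons gives $(\varepsilon,C\delta)$-indistinguishability, with constants independent of $\mathcal E$. Rescaling $\delta$ proves the first claim.

For accuracy, w.h.p. we have $\|\theta'-\Phi(0)\|\lesssim\Lambda\sigma$, $\|D\|+\|e\|\lesssim\Lambda\sigma$ and $\|\nu\|\lesssim\sigma$. The triangle inequality completes the proof. ∎

## D The Example and the Converses

### D.1 Proof of Corollary 4

Let $S=\operatorname{span}(\mu_1,\dots,\mu_m)$ and $L=C(1+1/\alpha)$. Let $X_j$ be the $n_j\times d$ feature matrix of retained client $j$, and let $\hat M$ hold the retained class means. Consider the event that
$$\|X_j\|_{\rm op}^2\le Ln_j\ \text{ for all }j\notin\mathcal F,\qquad\|\hat M\|_{\rm op}^2\le L,\qquad\big\|\Pi_S\hat M-[\mu_1,\dots,\mu_m]\big\|_{\rm op}\le\tfrac14 .$$
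Gaussian operator-norm bounds and a union bound over $N\le d$ clients show that it has probability at least $1-\delta/2$ for large $d$.

The event is invariant under $\mathbb O_S$, so Assumption 1 holds conditionally on it. Assumption 3 holds with $P=\hat M/\sqrt L$ and $s=1/(4\sqrt L)$. Each retained gradient is bounded by $\sqrt L$ and is $L$-Lipschitz. We may therefore take
$$\Lambda=\sqrt T(1+\eta L)^{ET},\qquad R=\eta ET\sqrt L+3\sigma\sqrt{nT},\qquad\rho=a_{\mathcal F}\sqrt T\,(G+\eta E\sqrt L).$$
None of these depends on $d$, and neither does $J$. Apply Theorem 3 with $\delta/2$, small $a_{\mathcal F}$ and large $d$. Removing the conditioning costs another $\delta/2$. ∎

### D.2 Proof of Theorem 6

**(a)** We have
$$v^\top(\theta_T-uB')=v^\top\hat\theta+\frac\rho{\sqrt n}(B-B').$$
Apply Theorem 1 to each column of $v$ with failure probability $\delta/(2n)$. This changes $J$ by at most a constant factor. The bound for $\theta^*$ is the case $u=0$.

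**(b)** Let $\Pi$ be a uniform orthogonal projection of rank $d/2$, and put $Q=2\Pi-I$. Let $w$ be an independent uniform unit vector. Training starts at $\theta_0=0$. In each round, every retained client takes one gradient step of size $1$ on
$$\tfrac12\theta^\top(I-\Pi/2)\theta-w^\top\theta .$$
Then $\Phi(z)=w+\Pi(w+z_1)/2+z_2$, and the assumptions hold as stated. Writing $a=a_{\mathcal F}$, we have $u_1=u_2=av$ and
$$\theta_1=w+\sigma\xi_1+av,\qquad\theta^*=w+\sigma\xi_2+\tfrac14(I+Q)(w+\sigma\xi_1).$$

The server's view is a function of $(w,v,\xi,Q\theta_1)$. The plane $L=\operatorname{span}(\theta_1,Q\theta_1)$ is invariant under $Q$, which has trace zero on it. Given this tuple and the server's coins, $Q$ restricted to $L^\perp$ is a uniform traceless reflection.

For such a reflection in dimension $k$ and fixed unit vectors $b,b'$, we have $\mathbb E\langle b,Qb'\rangle^2\le C/k$. This follows by polarization, since $(1+\langle b,Qb\rangle)/2$ has the $\mathrm{Beta}(k/4,k/4)$ law. By Chebyshev's inequality, the following hold together with probability at least $0.9$:

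- The Gram matrix of $w,v,\xi_1,\xi_2$ is $I+O(d^{-1/2})$.
- For any $b,b'$ among these four vectors, $\langle b,Qb'\rangle=O(d^{-1/2})$.
- $\langle y,Q\Pi_{L^\perp}v\rangle=O(\|y\|/\sqrt d)$.

The first two statements imply
$$\Pi_Lv=\frac{a\,\theta_1}{1+\sigma^2+a^2}+O(d^{-1/2}),\qquad\langle\theta^*,Q\theta_1\rangle=\frac{1+\sigma^2}4+O(d^{-1/2}).$$
The hypothesis on $a$ makes $d$ as large as needed. If also $\|y-\theta^*\|\le1/20$, then $\|y\|\le2$ and $\langle y,Q\theta_1\rangle\ge0.19$. Hence, with probability at least $0.8$,
$$\langle y,Qv\rangle\ge0.18\,a-O(d^{-1/2})>a\|y\|/20 .$$

The test accepts $y$ exactly when $\langle y,Qv\rangle>a\|y\|/20$. If $(y',\omega)$ is independent of $v$, then $\mathbb E[\langle y',Qv\rangle^2\mid y',\omega]=\|y'\|^2/d$. The test therefore accepts $y'$ with probability at most $400/(a^2d)$. ∎
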